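# On Temporal Aggregators and the Bellman Equation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Bich, Drugeon and Morhaim on the Bellman equation for temporal aggregators. The assumptions are theirs: a monotone and weakly continuous aggregator, and an interval of functions that never take the value $+\infty$ and whose endpoints satisfy transversality conditions. For existence, the Bellman operator must also map the interval into itself. Existence, uniqueness and computation all follow from one comparison result, and no fixed-point theorem is used. In the computation statement, the upper limit becomes a limit.

**Keywords:** Bellman Equation, Temporal Aggregators, Value Iteration.

**JEL Classification:** C61, D90.

## 1. Introduction

In the standard theory of dynamic programming, presented by Stokey, Lucas and Prescott [6], the contraction principle settles three questions at once: whether the Bellman equation has a solution, whether it has only one, and whether iteration finds it. When payoffs are unbounded or not additive, a contraction may be unavailable, and the three questions are often treated separately.

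Bich, Drugeon and Morhaim [2, Theorem 4.2] answer them for a model whose primitive is a monotone *aggregator*, a function that combines today's action with tomorrow's payoff. Under transversality and weak continuity conditions, they show that a solution lying in a given order interval must be the value function and can be computed from below. They also show that there is such a solution when the Bellman operator $B$ preserves the interval.

Three order-theoretic methods are relevant to results of this kind. First, one can obtain a solution from Tarski's theorem [7] and identify it by a separate argument. This is the method of Kamihigashi [3] for additive payoffs, and of [2], which contains the only proof known to us of the theorem in full generality. Second, if $B$ preserves suprema of increasing sequences, the limit of increasing iterates is a fixed point. Kamihigashi, Reffett and Yao [4] simplify a result of [3] in this way, through Kleene's theorem, and Yao [8] uses the related Tarski–Kantorovich theorem for recursive utility. The assumptions of [2] do not give $B$ this property (Example 3.1). Last, Peng, Stachurski and Yang [5, Theorem 3.3] obtain a fixed point from monotone iterates without any continuity of $B$. They assume that greedy policies exist and that every policy operator is globally stable, and neither is assumed in [2].

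Our proof rests on a comparison between *subsolutions*, that is, functions with $u\le Bu$, and iterates. Under the assumptions of [2], for a subsolution $u$ below the top of the interval and a function $f$ satisfying the lower transversality condition,

$$u\ \le\ \text{lower value function}\ \le\ \liminf_n B^nf .$$

Applied to a fixed point, this comparison gives uniqueness and computation together. For existence, we let $u$ be the limit of the iterates of the bottom of the interval, and we apply the comparison *to $Bu$*. This gives $Bu\le u$, which is the inequality that continuity of $B$ would otherwise have to supply.

Section 2 describes the model. Section 3 states the comparison result and the theorem, explains what is borrowed and what is saved, and adds two remarks on continuous aggregators. Appendices A and B contain the entire proof of the theorem.

## 2. Aggregators and optimization programs

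### 2.1 The model

The setting is that of [2]. Let $X$ be a set of states, $Z$ a set of actions, and $\overline{\mathbf R}=[-\infty,+\infty]$. An *aggregator* is a function $A:Z\times\overline{\mathbf R}\to\overline{\mathbf R}$. The following assumption is in force throughout.

**Assumption IM.** [Increasing Monotonicity] For each $z\in Z$, the function $A(z,\cdot)$ is non-decreasing.

Each state $x$ has a nonempty set $\Gamma(x)\subset X$ of successors, and each $y\in\Gamma(x)$ comes with a nonempty set $\Omega(x,y)\subset Z$ of actions. A *move* from $x$ is a pair $(z,y)$ with $y\in\Gamma(x)$ and $z\in\Omega(x,y)$. A *path* from $x_0$ is a pair of sequences $(\mathbf z,\mathbf x)$ such that $(z_t,x_{t+1})$ is a move from $x_t$ for every $t\ge0$. We write $\widetilde\Sigma(x_0)$ for the set of these paths.

Let $V$ be the set of all functions from $X$ to $\overline{\mathbf R}$. Inequalities and limits in $V$ are pointwise.

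**Definition 2.1.** The *Bellman operator* $B:V\to V$ is given by

$$Bv(x)=\sup\{A(z,v(y)) : (z,y)\text{ is a move from }x\}.$$

By IM, $u\le v$ implies $Bu\le Bv$.

### 2.2 Payoffs and values

For $n\ge 1$, put $A^n(\mathbf z,s)=A(z_0,A(z_1,\dots,A(z_{n-1},s)\cdots))$. The lower and upper payoffs of $\mathbf z$ are

$$\underline w(\mathbf z)=\liminf_n A^n(\mathbf z,0),\qquad \overline w(\mathbf z)=\limsup_n A^n(\mathbf z,0).$$

The lower and upper value functions $\underline v^*\le\overline v^*$ are

$$\underline v^*(x_0)=\sup_{(\mathbf z,\mathbf x)\in\widetilde\Sigma(x_0)}\underline w(\mathbf z),\qquad \overline v^*(x_0)=\sup_{(\mathbf z,\mathbf x)\in\widetilde\Sigma(x_0)}\overline w(\mathbf z).$$

### 2.3 Transversality and weak continuity

As in [2], the difference of two equal infinities is $0$.

**Definition 2.2.** [Transversality] A function $f\in V$ satisfies

- **T1** if $\liminf_n\big(A^n(\mathbf z,f(x_n))-A^n(\mathbf z,0)\big)\ge0$ along every path with $\overline w(\mathbf z)>-\infty$;
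- **T2** if $\limsup_n\big(A^n(\mathbf z,f(x_n))-A^n(\mathbf z,0)\big)\le0$ along every path.

For a sequence $\varepsilon=(\varepsilon_t)_{t\ge1}$ in $[0,1]$, define the perturbed payoffs by

$$A^1_\varepsilon(\mathbf z,s)=A(z_0,s),\qquad A^{n+1}_\varepsilon(\mathbf z,s)=A^n_\varepsilon\big(\mathbf z,\,A(z_n,s)+\varepsilon_n\big).$$

They are non-decreasing in $s$, and $A^n_0=A^n$. Given $\overline v\in V$, put

$$\Phi_{x_0}(\varepsilon)=\sup_{(\mathbf z,\mathbf x)\in\widetilde\Sigma(x_0)}\ \inf_{n\ge1}A^n_\varepsilon(\mathbf z,\overline v(x_n)).$$

We write $\varepsilon\gg0$ when every $\varepsilon_t$ is positive.

**Definition 2.3.** [Weak continuity] The aggregator is *weakly continuous at* $\overline v$ if, for each $x_0\in X$, the function $\Phi_{x_0}$ is upper semicontinuous at $0$ for some topology in which every neighbourhood of $0$ contains a sequence $\varepsilon\gg0$.

This is Definition 4.2 of [2], with the quantifier on $x_0$ written out. Every real number above $\Phi_{x_0}(0)$ then exceeds $\Phi_{x_0}(\varepsilon)$ for some $\varepsilon\gg0$, so that

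$$\inf_{\varepsilon\gg0}\Phi_{x_0}(\varepsilon)\le\Phi_{x_0}(0).\tag{2.1}$$

## 3. Dynamic programming

### 3.1 A comparison result

The following statement is proved in Appendix A.

**Proposition 3.1.** *Assume IM. Let $\overline v\in V$ satisfy T2, with $\overline v(x)<+\infty$ for all $x$, and let $A$ be weakly continuous at $\overline v$. If $u\in V$ satisfies $u\le Bu$ and $u\le\overline v$, and if $f\in V$ satisfies T1, then*

$$u\le\underline v^*\le\liminf_n B^nf\qquad\text{and}\qquad\overline v^*\le\limsup_n B^nf .$$

### 3.2 Existence, uniqueness and computation

The main theorem is deduced from Proposition 3.1 in Appendix B.

**Theorem 3.1** (Bich, Drugeon and Morhaim [2, Theorem 4.2]). *Assume IM. Let $\underline v,\overline v\in V$ satisfy T1 and T2 respectively, with $\underline v(x)\le\overline v(x)<+\infty$ for all $x$, and let $A$ be weakly continuous at $\overline v$.*

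1. *Suppose that $v\in[\underline v,\overline v]$ and $Bv=v$. Then:*

   a. [Uniqueness] *$v=\underline v^*=\overline v^*$.*

   b. [Computation] *$\lim_n B^nf=v$ for every $f\le v$ that satisfies T1.*

2. [Existence] *If $\underline v\le B\underline v$ and $B\overline v\le\overline v$, then $B$ has exactly one fixed point in $[\underline v,\overline v]$. It is the limit of the non-decreasing sequence $(B^n\underline v)$.*

Assertion 1.b is slightly stronger than the original, which states that $\limsup_n B^nf=v$.

### 3.3 On the proof of Theorem 3.1

The two estimates behind Proposition 3.1 are classical in kind. The bound on the iterates is the one in Step 3 of [2, Appendix J]; see also Bertsekas [1, Proposition 3.1]. The nearly optimal path is the one built for a fixed point in Step 2 of that appendix. For additive payoffs, the idea of squeezing a solution between the value function and the iterates is in [3]. The passage from a subsolution $u$ to the subsolution $Bu$ comes from the usual proof of Tarski's theorem [7]. The closest precedent we know for our existence step is [5, Theorem 3.3], which also starts from a monotone limit of iterates, but concludes with a greedy policy and its stability.

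The simplification lies in using the path construction for subsolutions, and then drawing every assertion from the same comparison. Three parts of the proof in [2] disappear:

- The appeal to Tarski's theorem (Step 4) is unnecessary, because the estimates that give uniqueness also give existence.
- The separate proof that a fixed point dominates $\overline v^*$ (Step 1) is absorbed by the bound on the iterates.
- The case distinctions on infinite finite-horizon payoffs, which recur in Steps 1, 2 and 3, are replaced by one observation on sequences, (A.1). After it, no two payoffs are subtracted.

The following example shows why the continuity argument of [4] does not carry over as it stands.

**Example 3.1.** Take one state and one action $z$, so that $V=\overline{\mathbf R}$ and $B=A(z,\cdot)$. Let $A(z,s)=0$ for $s<1$ and $A(z,s)=1/2$ for $s\ge1$. Let $\underline v=0$ and $\overline v=1$.

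The interval $[0,1]$ is preserved by $B$. Transversality holds because $A^n(\mathbf z,1)=A^n(\mathbf z,0)=0$ for $n\ge2$. If $\varepsilon_1<1/2$, then $A^2_\varepsilon(\mathbf z,1)=0$, hence $\Phi_{x_0}(\varepsilon)=0$. So $A$ is weakly continuous at $\overline v$, for the product topology. All the assumptions of Theorem 3.1 hold, but $\sup_{k\ge1} B(1-1/k)=0<B(1)$.

### 3.4 Continuous aggregators

This subsection is not needed for Theorem 3.1. In [2, Propositions 4.3 and 4.4], weak continuity is derived from uniform continuity of $A$ in its second argument, or from a compact version of that property when the sets of feasible action sequences are compact. Both properties make each $A(z,\cdot)$ continuous at every real point. For such aggregators, the conclusions can be reached without checking weak continuity (see Appendix C).

**Proposition 3.2.** *Proposition 3.1 and Theorem 3.1 remain true if weak continuity is replaced by the assumption that, for each $z\in Z$, the function $A(z,\cdot)$ is left continuous at every real point.*

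**Remark 3.1.** The other theorem of [2], Theorem 4.1, states that $\underline v^*$ and $\overline v^*$ are fixed points of $B$. Its hypotheses make each $A(z,\cdot)$ non-decreasing and continuous on all of $\overline{\mathbf R}$, and a standard argument then suffices. Such a function commutes with nonempty suprema and infima, hence with upper and lower limits. Therefore $\overline w(\mathbf z)=A(z_0,\overline w(z_1,z_2,\dots))$. Taking the supremum over paths from $x_1$, and then over moves $(z_0,x_1)$ from $x_0$, gives $\overline v^*=B\overline v^*$. The same argument applies to $\underline v^*$.

## A. Proof of Proposition 3.1

Let $(a_n)$ and $(b_n)$ be sequences in $\overline{\mathbf R}$ with $\limsup_n(a_n-b_n)\le0$, or equivalently $\liminf_n(b_n-a_n)\ge0$. For each real $\eta>0$ we eventually have $a_n\le b_n+\eta$, whether or not the terms are finite. Hence

$$\liminf_n a_n\le\liminf_n b_n\qquad\text{and}\qquad\limsup_n a_n\le\limsup_n b_n.\tag{A.1}$$

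Now fix $x_0\in X$.

**Step 1: the bounds involving $f$.** Along any path from $x_0$, we have $A(z_t,g(x_{t+1}))\le Bg(x_t)$ for every $g\in V$. Applying this with $g=f,Bf,\dots,B^{n-1}f$, from the innermost term outwards, IM gives

$$A^n(\mathbf z,f(x_n))\le B^nf(x_0).$$

By T1 and (A.1),

$$\underline w(\mathbf z)\le\liminf_n B^nf(x_0)\qquad\text{and}\qquad\overline w(\mathbf z)\le\limsup_n B^nf(x_0).$$

These inequalities also hold on the paths that T1 omits, since both left-hand sides are then $-\infty$. It remains to take the supremum over paths.

**Step 2: the bound on $u$.** Let $\varepsilon_0>0$ and $\varepsilon=(\varepsilon_t)_{t\ge1}\gg0$. Since $u\le Bu$ and $u$ never equals $+\infty$, we can choose successive moves from $x_0$ such that

$$u(x_t)\le A(z_t,u(x_{t+1}))+\varepsilon_t\qquad\text{for all }t\ge0.\tag{A.2}$$

(If $u(x_t)=-\infty$, any move will do.) By (A.2) at $t=n$ and the recursion defining $A^{n+1}_\varepsilon$, the sequence $A^n_\varepsilon(\mathbf z,u(x_n))$ is non-decreasing in $n$. By (A.2) at $t=0$, its first term is at least $u(x_0)-\varepsilon_0$. As $u\le\overline v$, we get

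$$u(x_0)-\varepsilon_0\le\inf_{n\ge1}A^n_\varepsilon(\mathbf z,\overline v(x_n))\le\Phi_{x_0}(\varepsilon).$$

Since $\varepsilon_0$ and $\varepsilon$ are arbitrary, (2.1) gives the first inequality below, and T2 with (A.1) gives the last:

$$u(x_0)\le\Phi_{x_0}(0)\le\sup_{(\mathbf z,\mathbf x)\in\widetilde\Sigma(x_0)}\liminf_n A^n(\mathbf z,\overline v(x_n))\le\underline v^*(x_0).$$

QED

## B. Proof of Theorem 3.1

**1.** Let $f\le v$ satisfy T1. There is at least one such function, namely $\underline v$. We have $B^nf\le B^nv=v$ for all $n$, so Proposition 3.1 with $u=v$ gives

$$v\le\underline v^*\le\liminf_n B^nf\le\limsup_n B^nf\le v\qquad\text{and}\qquad\underline v^*\le\overline v^*\le\limsup_n B^nf .$$

All these functions therefore equal $v$, which proves a and b.

**2.** Since $\underline v\le B\underline v$ and $B\overline v\le\overline v$, the sequence $(B^n\underline v)$ is non-decreasing, with a limit $u\in[\underline v,\overline v]$. From $B^{n+1}\underline v\le Bu$ for all $n$, we get $u\le Bu$. By monotonicity,

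$$Bu\le B(Bu)\qquad\text{and}\qquad Bu\le B\overline v\le\overline v .$$

Proposition 3.1 thus applies to the subsolution $Bu$, with $f=\underline v$, and gives $Bu\le\lim_n B^n\underline v=u$. Hence $Bu=u$. Uniqueness follows from 1.a. QED

## C. Proof of Proposition 3.2

Weak continuity was used only to prove $u\le\underline v^*$, in Step 2 of Appendix A. Fix $x_0$ and a real number $c_0<u(x_0)$. It suffices to show that $c_0\le\underline v^*(x_0)$.

We construct a path from $x_0$ and numbers $c_t$, each either equal to $-\infty$ or strictly below $u(x_t)$, such that $c_t\le A(z_t,c_{t+1})$ for all $t\ge 0$.

If $c_t=-\infty$, take any move and $c_{t+1}=-\infty$. Otherwise $c_t<u(x_t)\le Bu(x_t)$, so some move satisfies $c_t<A(z_t,u(x_{t+1}))$. If $u(x_{t+1})=-\infty$, take $c_{t+1}=-\infty$. If not, $u(x_{t+1})$ is real, and left continuity provides a real $c_{t+1}<u(x_{t+1})$ with $c_t\le A(z_t,c_{t+1})$.

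By IM, for every $n\ge1$,

$$c_0\le A^n(\mathbf z,c_n)\le A^n(\mathbf z,\overline v(x_n)).$$

By T2 and (A.1), $c_0\le\underline w(\mathbf z)\le\underline v^*(x_0)$. QED

## References

[1] Bertsekas D. P., 2017, *Regular policies in abstract dynamic programming*, SIAM Journal on Optimization 27, 1694–1727; arXiv:1609.03115.

[2] Bich P., Drugeon J.-P., Morhaim L., 2018, *On temporal aggregators and dynamic programming*, Economic Theory 66, 787–817. Statements and appendices are cited from the version halshs-01437496.

[3] Kamihigashi T., 2014, *Elementary results on solutions to the Bellman equation of dynamic programming: existence, uniqueness, and convergence*, Economic Theory 56, 251–273.

[4] Kamihigashi T., Reffett K., Yao M., 2014, *An application of Kleene's fixed point theorem to dynamic programming: a note*, RIEB Discussion Paper DP2014-24, Kobe University.

[5] Peng C., Stachurski J., Yang J., 2026, *Dynamic programming without contractivity*, arXiv:2606.12777.

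[6] Stokey N., Lucas R. E., Prescott E., 1989, *Recursive Methods in Economic Dynamics*, Harvard University Press.

[7] Tarski A., 1955, *A lattice-theoretical fixpoint theorem and its applications*, Pacific Journal of Mathematics 5, 285–309.

[8] Yao M., 2016, *Recursive utility and the solution to the Bellman equation*, RIEB Discussion Paper DP2016-08, Kobe University.
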